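# The Privacy Cost of Fitting Many Small Area Models to One Survey

Claude

*Autonomous unpublished manuscript*

## Abstract

Das and Drechsler (2026) showed that Fay–Herriot posterior draws for all areas cost little more privacy than a draw for one area. We ask whether the same holds for all *models*. Suppose that $K$ analysts fit different linking models to the same $m$ direct estimates, and each must receive a draw from their own posterior. Let $\rho_0$ be the zero-concentrated differential privacy loss of one draw without shrinkage. Independent draws can cost $K\rho_0$, but the agency is free to make the draws dependent. Normal linking models can then all be served for $\rho_0$, while for some two-point models dependence saves essentially nothing. For log-concave models we show that the cost is logarithmic. A simple refitting scheme gives every analyst an exact posterior draw at a total loss of at most $(2+\log_4K)\rho_0$. One public file of cost $O(\log(m/\delta))\rho_0$ serves all log-concave models to within total variation $\delta$. Conversely, every non-normal random-effects distribution generates $K$ models that force a loss of order $\rho_0\log\min(K,m)$, even if each draw may be wrong by $1/4$ in total variation. The logarithm is therefore sharp, and within this family of models only the normal distribution avoids it.

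## Statement of Significance

Many researchers analyze the same confidential survey, each with a model of their own. Under standard privacy accounting, a hundred such analyses can use a hundred times the budget of one. This paper shows that, for a broad class of small area models, an agency can serve a hundred researchers for less than five times that budget. Each of them receives output with exactly the distribution they asked for. We also prove that no method improves on the rate at which this cost grows.

## 1 Introduction

Das and Drechsler (2026) study a draw from the posterior of the Fay–Herriot model as a privacy mechanism. They are motivated by research data centers, whose staff must judge the combined risk of many outputs computed from one survey. For the intercept-only model they show that sequential composition over areas is far too pessimistic.

Outputs also accumulate over models. One researcher adds covariates, another uses spatially correlated or non-normal random effects, and a third imposes order constraints. Composition cannot be improved for independent draws, since averaging $K$ independent flat-prior draws divides the noise variance by $K$. But no researcher needs their draw to be independent of the others. This suggests our question:

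> If every analyst must receive a draw from their own posterior, and the agency may couple the draws as it likes, how small can the total privacy loss be?

Let $\rho_0$ be the loss of one flat-prior draw. In each row below, a single model costs at most $\rho_0$.

| Linking models | Worst-case loss under the best coupling | Result |
|---|---|---|
| Normal | $\rho_0$ | Proposition 1(i) |
| Log-concave | of order $\rho_0\log\min(K,m)$ | Theorems 1–3, Corollary 1 |
| Two-point | about $K\rho_0$ | Proposition 1(ii) |

The first and last rows follow from familiar ideas. The middle row is the contribution of this paper. To our knowledge, composition was the best available upper bound for that class, and no growing lower bound was known.

Section 2 gives background and related work. Section 3 states the results, Section 4 evaluates them for two surveys, and Section 5 discusses their limits. The supplement contains the proofs.

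## 2 Background

### 2.1 Differential Privacy

Databases $D,D'$ are neighbors if they differ in the outcome of one respondent. Survey weights are fixed. A mechanism $f$ satisfies $\rho$-zCDP if

$$D_\alpha(f(D)\,\|\,f(D'))\le\alpha\rho$$

for all neighbors and all $\alpha>1$, where $D_\alpha$ is the Rényi divergence (Bun and Steinke, 2016). The guarantee survives post-processing, and the parameters add under composition. By Pinsker's inequality, the output distributions at neighbors are within $\sqrt{\rho/2}$ in total variation.

### 2.2 Differential Privacy and Posterior Sampling

The privacy of one posterior draw was studied by Dimitrakakis et al. (2014), Wang et al. (2015) and Geumlek et al. (2017). Gopi et al. (2022) and Zhou and Liu (2026) give bounds that cover one draw from any log-concave model considered here.

Shared noise is known to help in other settings. One statistic can be released at several noise levels for the price of the most accurate release (Koufogiannis et al., 2016; Andersson et al., 2025). Linear Gaussian mechanisms can be derived from one another (Hansen and Torgersen, 1974; Xiao et al., 2023).

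Two other lines of work are close to ours. Ghosh et al. (2012) and Bernstein and Sheldon (2018) let Bayesian users work from one noisy release. Those users condition on the noisy data, whereas ours receive draws from the posterior given the confidential data. Lou et al. (2025) convert a scalar Gaussian observation into an approximate draw from certain smooth families, at a polylogarithmic cost in signal-to-noise ratio. Theorem 3 is a conversion of this kind for arbitrary multivariate log-concave posteriors.

### 2.3 Small Area Estimation

The direct estimates follow the sampling model $y\mid\theta\sim N(\theta,\Psi)$, with $\Psi=\mathrm{diag}(\sigma^2_{y_1},\dots,\sigma^2_{y_m})$. A *linking model* is a possibly improper prior $\pi$ for $\theta$. Its posterior is proportional to

$$\exp\{-\tfrac12(y-\theta)^T\Psi^{-1}(y-\theta)\}\,\pi(d\theta).$$

We call $\pi$ *log-concave* if it has a log-concave density on $\mathbb R^m$ or on an affine subspace. We call it *normal* if, in addition, the log-density is a polynomial of degree at most two.

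The model of Fay and Herriot (1979), with any covariates, a fixed model variance and a flat prior on the coefficients, is normal. So are its spatial versions with fixed covariance. Laplace or logistic random effects, convex constraints and total variation smoothing give log-concave models.

## 3 Privacy Guarantees

We make two assumptions.

1. The sampling variances are fixed and public.
2. The linking models $\pi_1,\dots,\pi_K$ are public and do not depend on the confidential data.

### 3.1 Setup and Mechanism Description

Changing a record in area $k$ moves only $y_k$, and by at most $\Delta_{y_k}$. The flat-prior posterior is $N(y,\Psi)$, so one draw from it has loss

$$\rho_0=\max_k\frac{\Delta_{y_k}^2}{2\sigma_{y_k}^2}.$$

**Definition 1.** A mechanism with output $(\tilde\theta^1,\dots,\tilde\theta^K)$ is an *$\eta$-accurate release* if, for every database and every $j$, the law of $\tilde\theta^j$ is within total variation distance $\eta$ of the posterior under $\pi_j$. It is *exact* if $\eta=0$.

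Privacy always refers to the whole output, so the analysts may pool what they receive.

**Definition 2 (Shared-noise mechanism with $L\ge1$ rounds).** The agency draws $z_1,\dots,z_L$ independently from $N(y,\Psi)$, once for all analysts. For each model $j$ it then does the following, with fresh randomness.

1. Draw $\theta_0^j$ from the posterior under $\pi_j$.
2. For $\ell=1,\dots,L$, refit model $j$ with direct estimates $(z_\ell+\theta^j_{\ell-1})/2$ and sampling covariance $\Psi/2$. Draw $\theta^j_\ell$ from the resulting posterior.
3. Release $\tilde\theta^j=\theta^j_L$.

Our upper bounds hold for every survey design. The lower bounds use a *reference design*, in which each area has $n$ equally weighted binary responses and $\sigma^2_{y_k}=\sigma_y^2=1/(4n)$. In this design $\rho_0=2/n$.

### 3.2 Two Extreme Cases

**Proposition 1.**

(i) *Any number of normal linking models have an exact release that satisfies $\rho_0$-zCDP.*

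(ii) *Consider the reference design with $n$ even, $m$ a power of two and $K\le m$. Let $h_1,\dots,h_K$ be distinct rows of a Hadamard matrix, and let $\pi_j$ be uniform on the two points $\frac12\mathbf 1\pm\sigma_yh_j$. One draw from any of these models satisfies $\rho_0$-zCDP. Every exact release that satisfies $\rho$-zCDP has*

$$\rho\ge\tfrac12\log\{1+K\tanh^2(2/\sqrt n)\}.$$

*The right side is $(1-o(1))K\rho_0$ as $K/n\to0$.*

*Proof.* Supplement, Section S1.1.

### 3.3 Why a Bounded Cost Requires Normality

For a probability distribution $G$ on $\mathbb R$ and an orthogonal matrix $U$, let $\pi_{G,U}$ be the linking model

$$\theta=\tfrac12\mathbf 1+\sigma_yU^Tv,\qquad v_1,\dots,v_m\overset{iid}{\sim}G.$$

These models differ only in which orthogonal combinations of the areas are independent. Point masses count as normal distributions.

**Theorem 1 (Lower bound for every non-normal distribution).** *Let $G$ be non-normal. There are constants $c>0$ and $n_0$, depending only on $G$, with the following property. In the reference design with $K,m,n\ge n_0$, there are orthogonal matrices $U_1,\dots,U_K$ such that every $\frac14$-accurate release $f$ for $\pi_{G,U_1},\dots,\pi_{G,U_K}$ has neighbors $D,D'$ with*

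$$\mathrm{TV}\big(f(D),f(D')\big)^2\ge\frac cn\min\{\log K,\log m,n\}.$$

*In particular, if $f$ satisfies $\rho$-zCDP, then $\rho\ge c\rho_0\min\{\log K,\log m,n\}$.*

*Proof.* Supplement, Section S1.2.

The proof is a reconstruction attack in the spirit of Dinur and Nissim (2003). A non-normal posterior retains a faint trace of the data at high frequencies. Each analyst's draw lets the attacker test a guess of $y$ against that trace. Whatever the coupling, the guesses that pass most tests lie in a few small balls.

### 3.4 Guarantees for Log-Concave Models

**Theorem 2 (Exact draws at logarithmic cost).** *The shared-noise mechanism is an exact release. If $\pi_1,\dots,\pi_K$ are log-concave, it satisfies $\rho$-zCDP with*

$$\rho=\big(L+2K\,4^{-L}\big)\rho_0,\tag{1}$$

*even if $z_1,\dots,z_L$ are also published. For $L=\max\{1,\lceil\log_4K\rceil\}$ this is at most $(2+\log_4K)\rho_0$.*

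*Proof.* Supplement, Section S1.3.

Each refit is one step of the proximal sampler (Titsias and Papaspiliopoulos, 2018; Lee et al., 2021). In an area-level model, this sampler uses the data only through their sum with its own Gaussian noise. The sum does not involve the linking model, so the agency pays for it once. Each round costs $\rho_0$ and divides the remaining loss of every analyst by four, a form of privacy amplification by iteration (Feldman et al., 2018).

**Remark 1 (Shrinkage is retained).** Suppose that each $\pi_j$ is one fixed Fay–Herriot prior multiplied by a log-concave function. Let $V$ be the posterior covariance of the fixed model. Every posterior then has the standard form (S1) of the supplement, with parameter $V^{-1/2}\theta$ and $t=V^{1/2}\Psi^{-1}y$. The same proof gives (1) for a record in area $k$ with $\rho_0$ replaced by

$$\rho_k=\frac{\Delta_{y_k}^2V_{kk}}{2\sigma_{y_k}^4}.$$

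In the notation of Das and Drechsler, the intercept-only model has $V_{kk}=\sigma_k^2=c_{kk}\sigma_{y_k}^2$. So $\rho_k$ equals the per-area loss $c_{kk}^2\Delta_{y_k}^2/(2\sigma_k^2)$ that they report.

### 3.5 One Public File for All Log-Concave Models

**Theorem 3 (A guarantee that does not depend on $K$).** *Let $0<\delta<1$, and put*

$$b=7m+\log(8/\delta),\qquad T=8+\lceil\log_2(b^2/\delta)\rceil.$$

*Let $\bar z\sim N(y,\Psi/T)$, a release that satisfies $T\rho_0$-zCDP. For every log-concave linking model there is a randomized function of $\bar z$ alone whose law $\tilde p_y$ satisfies*

$$\tilde p_y(A)\le(1+\delta)\,p_y(A)\qquad\text{for all }y\in\mathbb R^m\text{ and all events }A,$$

*where $p_y$ is the posterior given $y$. Consequently, any number of log-concave models have*

(i) *a $\delta$-accurate release that satisfies $T\rho_0$-zCDP, and*

(ii) *an exact release that, on a data-independent event of probability $1-\delta$, is the release in (i).*

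*Proof.* Supplement, Section S1.4.

The guarantee in (ii) is $\delta$-approximate $T\rho_0$-zCDP in the sense of Bun and Steinke (2016).

**Corollary 1 (The sharp order).** *Consider the reference design. Suppose that $M=\min(K,m)$ exceeds an absolute constant and that $n\ge\log M$. Let $\rho^*$ be the infimum of the zCDP parameters of $\eta$-accurate releases, in the worst case over $K$ log-concave models. For $1/m\le\eta\le1/4$,*

$$c\,\rho_0\log M\le\rho^*\le C\,\rho_0\log M$$

*with absolute constants $c,C>0$. If $K\le m^2$, the same bounds hold for exact releases.*

*Proof.* Combine Theorem 1 for the Laplace distribution, Theorem 2, and Theorem 3(i) with $\delta=1/m$. ∎

## 4 Applications

Das and Drechsler report median per-area losses of 0.048 for poverty rates in the American Community Survey (ACS) and 0.188 for smoking rates in the Behavioral Risk Factor Surveillance System (BRFSS). Suppose that $K$ analysts each add their own convex constraints or penalties to the fitted model.

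The table applies Remark 1 to these published values, using the best $L$ in (1). We did not reanalyze the microdata, and we treat the variance components as fixed, as they do.

| $K$ | $L$ | Factor in (1) | ACS, composition | ACS, shared noise | BRFSS, composition | BRFSS, shared noise |
|---|---|---|---|---|---|---|
| 10 | 2 | 3.25 | 0.48 | 0.16 | 1.88 | 0.61 |
| 100 | 4 | 4.78 | 4.8 | 0.23 | 18.8 | 0.90 |
| 1,000 | 6 | 6.49 | 48 | 0.31 | 188 | 1.22 |

The entries bound the loss for a respondent in the median area. The same factors apply to every area. For the most exposed ACS area and $K=100$, the bound falls from 151 to 7.2, at the price of four extra fits per model.

## 5 Discussion and Conclusions

The privacy cost of many posterior draws depends on how they are coupled, and the agency controls the coupling. Additional normal models cost nothing beyond $\rho_0$. Log-concave models cost a logarithmic factor, which no mechanism can remove.

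The results have four limitations.

- **Dependence.** The draws must not be pooled as if they were independent. Models may be submitted one at a time, but exactness requires that they be chosen without using earlier outputs.
- **Fixed quantities.** Weights and sampling variances are treated as fixed. A prior on the model variance generally destroys log-concavity, so the upper bounds do not cover it.
- **The lower bound is a worst case.** It uses random rotations, and its constant is small. Particular collections of models may be much cheaper.
- **One regime is open.** When $K$ is superpolynomial in $m$, our $O(\log m)$ bound needs a small $\delta$ in either the accuracy or the privacy guarantee. We do not know whether it holds with neither.

# Supplement

## S1 Proofs

We rescale $\theta$ by $\Psi^{-1/2}$ and put $t=\Psi^{-1/2}y$. Posteriors then have the form

$$p_t(d\theta)\propto\exp(t^T\theta-|\theta|^2/2)\,\pi(d\theta),\tag{S1}$$

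and neighbors satisfy $|t-t'|^2/2\le\rho_0$. In the reference design we first subtract $\frac12\mathbf 1$ from $y$ and $\theta$. Each $t_k$ is then a sum of $n$ signs divided by $\sqrt n$.

For a measure $\nu$, write $\nu_u\propto e^{u^T\theta}\nu$ for the tilted probability measure, and let $\Lambda(u)=\log\int e^{u^T\theta}d\nu$. Direct calculation gives

$$(\alpha-1)D_\alpha(\nu_u\|\nu_{u-d})=\Lambda(u+(\alpha-1)d)-\alpha\Lambda(u)+(\alpha-1)\Lambda(u-d).$$

In a Taylor expansion around $u$ the linear terms cancel. Hence

$$D_\alpha(\nu_u\|\nu_{u-d})\le\frac\alpha2\,\sup_w\,d^T\nabla^2\Lambda(w)\,d.\tag{S2}$$

### S1.1 Proof of Proposition 1

(i) This is the classical comparison of linear normal experiments. The posterior of model $j$ is $N(a_j+S_jt,S_j)$, where $a_j$ and $S_j$ do not depend on $t$ and $0\preceq S_j\preceq I$. Draw $z\sim N(t,I)$ once, and release

$$a_j+S_jz+(S_j-S_j^2)^{1/2}g_j$$

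with independent standard normal vectors $g_j$. Each output has the required law, and all are obtained by post-processing $z$.

(ii) We use a Hadamard correlation attack; compare Dwork and Yekhanin (2008). For model $j$ we have $\Lambda(t)=\log\cosh(h_j^Tt)$ up to a constant. Its second derivative along a coordinate is at most one, so (S2) proves the claim for one draw.

Write the outputs of an exact release as $X_jh_j$ with $X_j=\pm1$. Then $\mathbb E_tX_j=\tanh(h_j^Tt)$. Put $A_k=\sum_jh_{jk}X_j$. Orthogonality gives $\sum_kA_k^2=Km$.

Fix a database with $t=0$, and let $Q$ be its output law. For some $k$ we have $\mathbb E_QA_k^2\le K$, and also $\mathbb E_QA_k=0$. A neighbor with $t'=(2/\sqrt n)e_k$ has an output law $Q'$ with $\mathbb E_{Q'}A_k=K\tanh(2/\sqrt n)$. By Cauchy–Schwarz,

$$\chi^2(Q'\|Q)\ge K\tanh^2(2/\sqrt n).$$

Finally, $2\rho\ge D_2(Q'\|Q)=\log\{1+\chi^2(Q'\|Q)\}$. ∎

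### S1.2 Proof of Theorem 1

Let $G_w(dv)\propto e^{-(v-w)^2/2}G(dv)$ be the one-dimensional posterior. Under the posterior for $\pi_{G,U}$, the coordinates $(U\theta)_k$ are independent with laws $G_{(Ut)_k}$. We write $\phi$ for the standard normal density. The constants $c,C>0$ depend at most on $G$ and may change from line to line.

#### S1.2.1 Non-normal posteriors retain high frequencies

**Lemma S1.** *If $G$ is non-normal, there are $s\in\mathbb R$ and $a>0$ such that the function*

$$\tau(\xi)=\iint e^{\mathrm isv-\mathrm i\xi w}\,G_w(dv)\,\phi(w)\,dw$$

*has the following property. For every large $X$, some real $\xi$ with $X\le|\xi|\le e^{aX}$ satisfies $|\tau(\xi)|\ge e^{-aX}$.*

*Proof.* The function $Z(w)=\int e^{wv-v^2/2}G(dv)$ is entire, with $|Z(w)|\le e^{|w|^2/2}$. We first argue as in the proof of Cramér's decomposition theorem. If $Z$ had no zeros, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two. Then $e^{-v^2/2}G(dv)$ would be a multiple of a normal law, and $G$ would be normal.

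So $Z$ has a zero $w_0$. Since $Z>0$ on $\mathbb R$, conjugate symmetry lets us take $\operatorname{Im}w_0>0$. Put $s=-\operatorname{Im}w_0$, so that $Z(w_0+\mathrm is)>0$. For real $w$, let

$$h(w)=\int e^{\mathrm isv}G_w(dv)=\frac{Z(w+\mathrm is)}{Z(w)}.$$

Then $\tau$ is the Fourier transform of $\phi h$.

We have $|h|\le1$, and differentiating under the integral gives $|h'|\le\mathrm{Var}(G_w)^{1/2}$ and $|h''|\le2\mathrm{Var}(G_w)$. By Jensen's inequality,

$$\mathrm{Var}(G_w)\le\int(v-w)^2G_w(dv)\le-2\log\int e^{-(v-w)^2/2}G(dv)\le C(1+w^2).$$

Thus $\phi h$ and its first two derivatives are integrable, and $|\tau(\xi)|\le C/(1+\xi^2)$.

Let $\epsilon_X=\int_{|\xi|>X}|\tau(\xi)|\,d\xi$, and consider the entire function

$$F(w)=\frac{Z(w)}{2\pi}\int_{-X}^X\tau(\xi)e^{\mathrm i\xi w}d\xi-\phi(w)Z(w+\mathrm is)$$

on the upper half-disc of radius $R=2|w_0|$. It satisfies $|F|\le Ce^{RX}$ there. On the real diameter, Fourier inversion gives $|F|\le C\epsilon_X$. At $w_0$, it takes a nonzero value that does not depend on $X$.

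Let $\omega\in(0,1)$ be the harmonic measure of the diameter, seen from $w_0$. Since $\log|F|$ is subharmonic,

$$|F(w_0)|\le C\epsilon_X^{\omega}\,e^{(1-\omega)RX}.$$

Hence $\epsilon_X\ge e^{-a_0X}$ for some $a_0>0$ and all large $X$.

The frequencies $|\xi|>e^{(a_0+1)X}$ contribute at most $Ce^{-(a_0+1)X}\le\epsilon_X/2$ to $\epsilon_X$. So some $\xi$ with $X\le|\xi|\le e^{(a_0+1)X}$ has $|\tau(\xi)|\ge\frac14e^{-(2a_0+1)X}$. Take $a=2a_0+2$. ∎

#### S1.2.2 Choice of the models

Let $M=\min(K,m)$ be large, and set

$$\lambda=M^{1/14},\qquad X=\frac{\log\lambda}{a},\qquad r^2=\frac{10a}X=\frac{140a^2}{\log M}.$$

Lemma S1 gives a frequency $\xi$ with

$$|\xi|\le\lambda,\qquad|\tau(\xi)|\ge1/\lambda,\qquad e^{-\xi^2r^2/2}\le\lambda^{-5}.$$

For $x\in\mathbb R^m$, define

$$S_j(x)=\frac1m\sum_{k=1}^me^{\mathrm is(U_j\tilde\theta^j)_k-\mathrm i\xi(U_jx)_k},\qquad\Gamma_j(x)=\Big|\frac1m\sum_{k=1}^me^{\mathrm i\xi(U_jx)_k}\Big|.$$

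We say that $x$ *passes test $j$* if $|S_j(x)|\ge1/(2\lambda)$. For the rest of the proof, the $mn$ responses are independent fair coin flips.

**Lemma S2.** *For large $M$ and any $n$, there are orthogonal matrices $U_1,\dots,U_K$ such that:*

(A) *$K^{-1}\sum_j\Gamma_j(x)\le4\lambda^{-5}$ whenever $r\sqrt m\le|x|\le4\sqrt m$;*

(B) *if each $\tilde\theta^j$ is an exact posterior draw, then $K^{-1}\sum_j\Pr(t\text{ fails test }j)\le0.01$.*

*Proof.* Take independent Haar matrices. We use two facts about a uniform point $u$ on the unit sphere of $\mathbb R^m$.

- The law of $\sqrt m(u_1,u_2)$ is within $C/m$ of $N(0,I_2)$ in total variation (Diaconis and Freedman, 1987).
- An $\ell$-Lipschitz real function of $u$ is sub-Gaussian about its mean, with variance proxy $C\ell^2/m$ (Lévy's inequality; see Ledoux, 2001).

*Property (A).* Fix $x$ in the stated shell. Expanding the square and using the first fact gives

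$$\mathbb E\,\Gamma_j(x)^2\le e^{-\xi^2|x|^2/m}+C/m.$$

Therefore $\mathbb E\,\Gamma_j(x)\le\lambda^{-5}+C\lambda^{-7}\le2\lambda^{-5}$.

The variable $\Gamma_j(x)$ is a $4\lambda$-Lipschitz function of $U_jx/|x|$. By the second fact and independence, its average over $j$ exceeds $3\lambda^{-5}$ with probability at most

$$\exp(-cKm\lambda^{-12})\le\exp(-cm\lambda^2).$$

The shell has a $\lambda^{-6}\sqrt m$-net with at most $(1+8\lambda^6)^m$ points, and each $\Gamma_j$ is $(\lambda/\sqrt m)$-Lipschitz in $x$. A union bound shows that (A) holds with probability tending to one.

*Property (B).* Given $t$, any two coordinates of $U_jt$ are within $C/m$ of $N(0,(|t|^2/m)I_2)$ in total variation. This law is within $C\big||t|^2/m-1\big|$ of $N(0,I_2)$.

We have $\mathbb E|t|^2=m$ and $\mathrm{Var}\,|t|^2\le2m$. After averaging over $t$, the two coordinates are therefore within $Cm^{-1/2}$ of $N(0,I_2)$. It follows that any two summands of $S_j(t)$ are within $Cm^{-1/2}$ of an independent pair with mean $\tau(\xi)$. The summands have modulus one, so

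$$\mathbb E|S_j(t)-\tau(\xi)|^2\le Cm^{-1/2}\le C\lambda^{-7}.$$

By Chebyshev's inequality, $t$ fails test $j$ with probability at most $C\lambda^{-5}$, averaged over $U_j$. By Markov's inequality, (B) holds with probability tending to one. ∎

Fix such matrices; they do not depend on the release mechanism. Let $W$ be the output of any $\frac14$-accurate release.

#### S1.2.3 The attack

Call a possible value $x$ of $t$ a *candidate* if $|x|\le2\sqrt m$ and $x$ passes at least half of the tests. The set of candidates is a function of $W$. Let $E$ be the event that the true $t$ is a candidate.

Test $j$ involves only $\tilde\theta^j$. By (B) and $\frac14$-accuracy, the expected fraction of tests that $t$ fails is at most $0.26$, whatever the coupling. Markov's and Chebyshev's inequalities give

$$\Pr(E)\ge1-0.52-\frac2{9m}\ge\frac13.$$

We next bound the number of well-separated candidates, as in the Johnson bound of coding theory. Suppose that $x_1,\dots,x_N$ are candidates at pairwise distance at least $r\sqrt m$.

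For fixed $j$, the numbers $S_j(x_l)$ are the inner products of one unit vector with the $N$ unit vectors $m^{-1/2}(e^{\mathrm i\xi(U_jx_l)_k})_k$. The sum of their squared moduli is at most the largest eigenvalue of the Gram matrix of these $N$ vectors. Hence

$$\sum_l|S_j(x_l)|^2\le1+\sum_{l\ne l'}\Gamma_j(x_l-x_{l'}).$$

Averaging over $j$ and using (A) gives

$$\frac N{8\lambda^2}\le1+4N^2\lambda^{-5}.$$

For large $M$ this is false at $N=\lceil16\lambda^2\rceil$, and we fix this value of $N$. A maximal separated set thus has fewer than $N$ points, so $N$ balls of radius $r\sqrt m$ cover all candidates.

The possible values of $t$ lie on a cubic lattice with spacing $2/\sqrt n$. A ball of radius $R\sqrt m$ has volume at most $(2\pi eR^2)^{m/2}$. Placing a lattice cell around each point shows that each of our balls contains at most $\{2.1(r\sqrt n+1)\}^m$ lattice points. The conditional entropy of $t$ given $W$, computed on the event $E$, therefore satisfies

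$$H(t\mid W,E)\le\log N+m\log\{2.1(r\sqrt n+1)\}.\tag{S3}$$

#### S1.2.4 Privacy limits reconstruction

Let $\gamma$ be the largest total variation distance between output laws at neighbors. We claim that any guess of $t_k$ based on $(t_{-k},W)$ is correct with probability at most $\gamma+n^{-1/2}$.

Fix $t_{-k}$, and let $Q_l$ be the law of $W$ given that area $k$ has $l$ positive responses. Flipping a randomly chosen zero response couples the conditional laws of the database at $l$ and $l+1$. So $\mathrm{TV}(Q_l,Q_{l+1})\le\gamma$.

For a guess $\hat l\in\{0,\dots,n\}$, put $u_l=Q_l(\hat l\ge l)$ and $u_{n+1}=0$. Then $Q_l(\hat l=l)\le u_l-u_{l+1}+\gamma$. Let $g_l=2^{-n}\binom nl$ and $g_{-1}=0$. Summation by parts and unimodality of $g_l$ give

$$\sum_lg_lQ_l(\hat l=l)\le\gamma+\sum_lu_l(g_l-g_{l-1})\le\gamma+\max_lg_l\le\gamma+n^{-1/2}.$$

This proves the claim.

Conditioning on $E$ multiplies the success probability of a guess by at most three. Conditional entropy is at least minus the logarithm of the best guessing probability. Hence

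$$H(t\mid W,E)\ge\sum_kH(t_k\mid t_{-k},W,E)\ge-m\log\{3(\gamma+n^{-1/2})\}.$$

Compare this with (S3). Since $N^{1/m}\to1$ as $M\to\infty$, for large $M$ we obtain

$$\gamma+\frac1{\sqrt n}\ge\frac1{7(r\sqrt n+1)}\ge\frac{\min(1/r,\sqrt n)}{14\sqrt n}.$$

Choose $n_0$ so large that $\min(1/r,\sqrt n)\ge28$. Then $\gamma\ge\min(1/r,\sqrt n)/(28\sqrt n)$. Substituting $r^2=140a^2/\log M$ proves the total variation bound. The zCDP bound follows from $\rho\ge2\gamma^2$ and $\rho_0=2/n$. ∎

### S1.3 Proof of Theorem 2

**Lemma S3.** *Let $\nu$ have density $e^{-V}$ on an affine subspace, where $V-\kappa|\cdot|^2/2$ is convex and $\kappa>0$. Then:*

(a) *$\mathrm{Cov}(\nu_u)\preceq I/\kappa$, and $\mathbb Ee^{w^T(\theta-\mathbb E\theta)}\le e^{|w|^2/(2\kappa)}$ for $\theta\sim\nu_u$;*

(b) *$D_\alpha(\nu_u\|\nu_{u'})\le\alpha|u-u'|^2/(2\kappa)$;*

(c) *$\nu_u$ and $\nu_{u'}$ have a coupling with $|\theta-\theta'|\le|u-u'|/\kappa$ almost surely.*

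*Proof.* We may work inside the subspace, because projecting $u-u'$ onto it does not increase the norm. The covariance bound is the inequality of Brascamp and Lieb (1976). It says that $\nabla^2\Lambda\preceq I/\kappa$, which gives the rest of (a), and gives (b) through (S2).

Part (c) is a case of Proposition 1.1 of Khudiakova et al. (2024). That result states that if $\mu$ is a $\kappa$-log-concave probability density and $e^{-H}\mu$ is a probability density with $H$ $\ell$-Lipschitz, then their $\infty$-Wasserstein distance is at most $\ell/\kappa$. Here $H$ is affine. ∎

Let $q_u(d\theta)\propto\exp(u^T\theta-|\theta|^2)\,\pi(d\theta)$. This is the posterior for direct estimates $u/2$ and sampling covariance $I/2$. In standardized units, round $\ell$ draws

$$\theta_\ell\sim q_{\theta_{\ell-1}+z_\ell},\qquad z_\ell=t+g_\ell,\qquad g_\ell\sim N(0,I).$$

**Exactness.** Let $\theta\sim p_t$ and $x=\theta+g$, with $g$ an independent standard normal vector. By Bayes' formula, the law of $\theta$ given $x$ is $q_{t+x}$. Moreover $t+x=\theta+z$ for $z=t+g$.

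A round therefore draws $x$ given $\theta$ and then redraws $\theta$ given $x$. Its transition kernel $P$, averaged over $z$, is reversible with respect to $p_t$. Each chain starts from $p_t$, and $z_\ell$ is independent of $\theta_{\ell-1}$. So each chain ends with law $p_t$.

**Privacy.** Let $d=|t-t'|$. The vectors $z_1,\dots,z_L$ contribute a Rényi divergence of $\alpha Ld^2/2$. Fix their values. The $K$ chains are then independent, and each depends on the data only through its starting point.

Consider one chain under $t$ and under $t'$. Lemma S3(c) with $\kappa=1$ couples the starting points within distance $d$. The same part with $\kappa=2$ halves the distance in each round. So the states at time $L-1$ can be coupled within $2^{-(L-1)}d$.

Apply Lemma S3(b) with $\kappa=2$ to the last round. Since $\exp\{(\alpha-1)D_\alpha\}$ is jointly convex, the two conditional laws of $\theta_L$ have divergence at most

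$$\alpha\,4^{-(L-1)}d^2/4=\alpha\,4^{-L}d^2.$$

This bound is uniform in $z_1,\dots,z_L$. Summing over the $K$ chains and composing with the shared vectors gives $\alpha(L+2K4^{-L})d^2/2$, which proves (1).

For the stated choice of $L$, write $L=\log_4K+x$ with $0\le x\le1$. The factor in (1) is $\log_4K+x+2\cdot4^{-x}$. The convex function $x+2\cdot4^{-x}$ is at most 2 on $[0,1]$. ∎

### S1.4 Proof of Theorem 3

Put $L=T-8$. Let $z_0\sim N(t,I/8)$ and $z_1,\dots,z_L\sim N(t,I)$ be independent. The statistic

$$\bar z=(8z_0+z_1+\dots+z_L)/T\sim N(t,I/T)$$

is sufficient for $t$, so all these vectors can be generated from $\bar z$ alone. Write $\mu(t)$ for the mean of $p_t$. The randomized function is as follows.

1. Draw $\theta_0\sim p_{z_0}$, and run $L$ rounds with $z_1,\dots,z_L$.
2. If $|\theta_L-\mu(z_0)|\le b$, output $\theta_L$.
3. Otherwise, output a fresh draw from $p_{z_0}$ conditioned on $|\theta-\mu(z_0)|\le2\sqrt m$.

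Condition on $z_0$ only, and let $R=|z_0-t|$. Lemma S3(c) gives $|\mu(z_0)-\mu(t)|\le R$.

**Density of the chain.** The function $f_0=dp_{z_0}/dp_t$ has an $R$-Lipschitz logarithm. By reversibility, $\theta_\ell$ has density $f_\ell=P^\ell f_0$ with respect to $p_t$.

By Lemma S3(c), the laws $P(\theta,\cdot)$ and $P(\theta',\cdot)$ can be coupled within $|\theta-\theta'|/2$. Hence $\log f_\ell$ is $2^{-\ell}R$-Lipschitz. This step follows an argument of Calvez, Poyato and Santambrogio, presented in Khudiakova et al. (2024).

Jensen's inequality gives $\int\log f_\ell\,dp_t\le0$, and Lemma S3(a) gives $\int|\theta-\mu(t)|\,dp_t\le\sqrt m$. Therefore

$$\log f_\ell(\theta)\le2^{-\ell}R\,\big(|\theta-\mu(z_0)|+R+\sqrt m\big).\tag{S4}$$

**Probability of step 3.** Coupling with a stationary chain places $\theta_L$ within $R$ of a vector $\theta^*\sim p_t$. Averaging the bound in Lemma S3(a) over $w\sim N(0,I/2)$ gives $\mathbb Ee^{|\theta^*-\mu(t)|^2/4}\le2^{m/2}$.

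Step 3 requires $|\theta^*-\mu(t)|>b-2R$. Since $x\le1+x^2/4$, Markov's inequality bounds its probability by $2^{m/2}e^{1+2R-b}$.

**Density of the output.** The conditioning event in step 3 has probability at least $3/4$ under $p_{z_0}$. Apply (S4) with $\ell=L$ for step 2 and with $\ell=0$ for step 3. Given $z_0$, the density of the output with respect to $p_t$ is everywhere at most

$$\exp\{2^{-L}R(b+R+\sqrt m)\}+4\cdot2^{m/2}\exp\{-b+2R+3R\sqrt m+R^2\}.\tag{S5}$$

We now average over $z_0$. Since $8R^2\sim\chi^2_m$, we have $\mathbb Ee^{2R^2}=2^{m/2}$.

For the first term of (S5), use $R(b+R+\sqrt m)\le b(2R^2+1)$ and $2^{-L}b\le\delta/b\le1$. By Jensen's inequality, its mean is at most

$$(e\,2^{m/2})^{\delta/b}\le e^{\delta/4}\le1+\delta/2.$$

For the second term, use $2R+3R\sqrt m\le5R\sqrt m\le R^2+25m/4$. Its mean is at most

$$4\cdot2^me^{25m/4-b}\le4e^{7m-b}=\delta/2.$$

Together these prove $\tilde p_y\le(1+\delta)p_y$.

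**Consequences.** This inequality implies $\mathrm{TV}(\tilde p_y,p_y)\le\delta$, so (i) follows by post-processing. It also implies that $\{p_y-(1-\delta)\tilde p_y\}/\delta$ is a probability measure for every model.

For (ii), toss one coin for all analysts. With probability $1-\delta$, run the release in (i). Otherwise give each analyst a draw from the corresponding residual measure. Every marginal law is then exactly the posterior. Zare Moayedi et al. (2026) use a correction branch of this kind for private Gaussian sampling. ∎
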